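# Minimax Regret Rates for Unsupervised Sequential Selection and Polyhedral Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax regret of a finite partial monitoring game is of order $0$, $T^{1/2}$, $T^{2/3}$ or $T$. This classification has been used to argue that algorithms for Unsupervised Sequential Selection (USS) are optimal. However, USS is learnable only under an assumption on the outcome distribution, such as Weak Dominance (WD), and the classification does not cover such non-convex assumptions.

We give the classification for every assumption that is a Boolean combination of linear inequalities. Unless it is zero, the minimax regret lies between $T^\alpha$ and $T^\alpha(\log T)^{1-\alpha}$ up to constants, and we determine exactly which exponents $\alpha$ occur. Those above $1/2$ are $1,\frac23,\frac47,\frac8{15},\dots$. None lies strictly between $8/17$ and $1/2$. The exponents are nowhere dense above $2/5$, while every rational in $[0,2/5]$ occurs. Every exponent other than $1$ already arises in USS under WD. One algorithm attains all these rates and needs no cascade structure.

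## 1. Introduction

The difficulty of a sequential decision problem depends on what the feedback reveals about the losses. Partial monitoring allows this relation to be arbitrary, and it contains bandits and prediction with expert advice as special cases. Its central result is the classification theorem (Bartók et al., 2014; Lattimore and Szepesvári, 2019). A game with finitely many actions and outcomes is trivial, easy, hard or hopeless, with minimax regret of order $0$, $T^{1/2}$, $T^{2/3}$ or $T$.

In medical diagnosis and crowd-sourcing, a learner pays for tests and never finds out whether they were right. Hanawal et al. (2017) formalized this as the USS problem. It is hopeless in general, but it becomes learnable under Strong Dominance (SD) or WD. Verma et al. (2019) obtained regret $\tilde O(T^{1/2})$ under SD and $\tilde O(T^{2/3})$ under WD. Verma et al. (2020) obtained these rates for Thompson Sampling under a transitivity condition, and asked for algorithms that select subsets of tests without a cascade. Both papers infer optimality from the absence of any rate between easy and hard.

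The classification theorem, however, lets the environment use every outcome distribution. WD confines it to a union of polyhedra, as do sparsity, unimodality and the existence of a Condorcet winner. We ask which rates are possible under assumptions of this form.

The closest earlier results are the following. Kirschner et al. (2023) study linear games with convex parameter sets and find the same four regimes. Lattimore (2022) obtains every exponent in $[1/2,1]$ by allowing infinitely many outcomes. He also obtains the exponent $4/7$ in a finite game under Rustichini's notion of regret. Our exponents above $1/2$ extend the layered exploration in his example, and the same sequence is familiar from batched bandits (Perchet et al., 2016). The decision-estimation coefficient (Foster et al., 2021, 2023) gives variational bounds for general classes, but does not list the rates that occur. Liu (2026) derives rational regret exponents in adaptive control. To our knowledge, no classification was known for stochastic partial monitoring under non-convex constraints.

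Our contributions are as follows.

- We define an explicit set $\mathcal E$ of rationals and prove that every non-trivial polyhedral class has its minimax exponent in $\mathcal E$ (Theorem 1). Proposition 1 describes the shape of $\mathcal E$.
- We prove that every element of $\mathcal E$ occurs, and that all but $1$ occur in USS under WD (Theorem 3). In particular, infinitely many rates occur between SD and WD (Corollary 1).
- We give one anytime algorithm that attains these rates for any finite feedback structure, including the selection of subsets of tests. The logarithmic factor in its bound cannot be reduced in general (Proposition 2).

## 2. Problem Setting

There are $K\ge2$ arms. Each arm has a finite signal alphabet with at most $d$ symbols. An *instance* is a pair $\theta=(p,\Delta)$. Here $p_a$ is the law of the signal of arm $a$, and the *gap* $\Delta_a$ is the excess of its expected loss over that of the best arm. After rescaling, $\Delta_a\in[0,1]$.

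The learner knows a *class* $\mathcal P$ of instances that contains $\theta$. In each round $t$:

1. The learner selects an arm $I_t\in[K]$, possibly at random.
2. The environment draws a fresh signal from $p_{I_t}$.
3. The learner sees the signal. The loss is not revealed.

Let $N_a(T)$ be the number of selections of arm $a$ in the first $T$ rounds. The regret and the minimax regret are
$$\mathfrak R_T(\theta)=\sum_a\Delta_a\,\mathbb E_\theta[N_a(T)],\qquad \mathfrak R^\star_T=\inf_{\text{policies}}\ \sup_{\theta\in\mathcal P}\mathfrak R_T(\theta).$$
A class is *trivial* if one arm is optimal in all its instances. In that case $\mathfrak R^\star_T=0$.

**Definition 1 (Polyhedral class).** A set is *polyhedral* if it is a finite union of sets, each defined by finitely many strict or weak linear inequalities.

In a finite partial monitoring game, $(p,\Delta)$ is a piecewise linear function of the outcome distribution. By Fourier–Motzkin elimination, every polyhedral set of outcome distributions therefore gives a polyhedral class.

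**The USS problem.** The outcome is a binary vector $(Y,Y^1,\dots,Y^K)$, made of a hidden label and the outputs of $K$ tests. Arm $i$ reveals $(Y^1,\dots,Y^i)$. Its expected loss is $\gamma_i+C_i$, where $\gamma_i=\mathbb P\{Y^i\ne Y\}$ and $C_i=c_1+\dots+c_i$ for known costs $c_i\ge0$. Let $i^\star$ be the largest optimal arm, and let $\delta_{ij}=\mathbb P\{Y^i\ne Y^j\}$. For fixed costs, the two standard classes are defined as follows.

- $\mathcal P_{\rm SD}$: almost surely, $Y^i=Y$ implies $Y^j=Y$ for all $j>i$.
- $\mathcal P_{\rm WD}$: $C_j-C_{i^\star}>\delta_{i^\star j}$ for all $j>i^\star$.

Both are polyhedral. We always have $\gamma_i-\gamma_j\le\delta_{ij}$, with equality under SD when $i<j$. Hence $\mathcal P_{\rm SD}\subseteq\mathcal P_{\rm WD}$.

We write $H^2(p,q)=\sum_\sigma(\sqrt{p(\sigma)}-\sqrt{q(\sigma)})^2$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on the class. Facts 1–4 are in Appendix A.

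## 3. Conditions for Learning at a Given Rate

A learner is in difficulty when every arm is bad in some instance that it cannot yet exclude. The following quantity measures this. It is an analogue of the modulus of continuity of Donoho and Liu (1991), and it plays the role of the decision-estimation coefficient.

**Definition 2 (Modulus).** A *tuple* $z=(\theta^1,\dots,\theta^K)\in\mathcal P^K$ attaches an instance $\theta^a=(p^a,\Delta^a)$ to each arm $a$. Repetitions are allowed. For real $t>0$, let
$$h_a=\max_{i,j}H^2(p^i_a,p^j_a),\qquad f_t(z)=\min_a\frac{\Delta^a_a}{1/t+h_a},\qquad M(t)=\sup_{z\in\mathcal P^K}f_t(z).$$

The function $M$ is nondecreasing and satisfies $M(t)\le t$. It is positive exactly when the class is non-trivial.

**Lemma 1.** For every class, $\mathfrak R^\star_T\ge M(T)/(8K^4)$.

*Proof.* Fix a policy and a tuple $z$. Put $\eta=1/(4K^3)$ and $n_a=\eta/(1/T+h_a)$. We may assume that the signals of each arm are read in order from an i.i.d. sequence drawn in advance.

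Since $\sum_an_a<T$, some count $N_a$ exceeds $n_a$ within $T$ rounds. Let $E_a$ be the event that arm $a$ is the first to do so. This event is determined by the policy's randomness and the first $\lfloor n_b\rfloor$ signals of each arm $b$.

Under $\theta^1$, some $E_a$ has probability at least $1/K$. By Fact 1, the laws of those signals under $\theta^1$ and $\theta^a$ have total variation distance at most
$$\Big(\sum_bn_bh_b\Big)^{1/2}\le(K\eta)^{1/2}=\frac1{2K}.$$
Therefore $\mathfrak R_T(\theta^a)\ge n_a\Delta^a_a/(2K)\ge f_T(z)/(8K^4)$. ∎

### 3.1 Exponents of Polyhedral Classes

The following heuristic motivates the next definition. With regret budget $R$, an arm with gap $R^{-g}$ can be played $R^{1+g}$ times. These plays estimate a signal probability of size $R^{-s}$ to within $R^{-(1+g+s)/2}$. That error may in turn bound another gap or another signal probability. If the gaps that remain unresolved have size $R^{-\rho}$, the budget lasts for $T=R^{1+\rho}$ rounds.

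**Definition 3 (Fused set).** A finite nonempty set $V\subset[0,\infty)$ is *fused* if every nonzero $v\in V$ can be written as
$$v=\frac{1+g+s}{2}\qquad\text{with }g,s\in V.$$
The numbers $v,g,s$ need not be distinct. Define
$$\mathcal E=\{0\}\cup\left\{\frac1{1+\max V}:\ V\text{ is fused}\right\}.$$

For example, $\{0,\frac12\}$, $\{0,\frac12,\frac34\}$, $\{0,1\}$ and $\{0,2,3\}$ are fused. They give the exponents $\frac23,\frac47,\frac12$ and $\frac14$. The same operation generates the fusible numbers (Erickson et al., 2021), but here $|g-s|$ is unrestricted and circular representations are allowed.

**Lemma 2.** Let $\mathcal P$ be polyhedral and non-trivial. Then there is $\alpha\in\mathcal E$ such that $M(t)\asymp t^\alpha$ for $t\ge1$. If the positive signal probabilities are bounded away from zero on $\mathcal P$, then $\alpha=0$ or $\alpha\ge1/2$.

*Proof.* **Step 1: Cells.** Since $f_t$ is continuous, we may replace $\mathcal P^K$ by its closure, which is a finite union of polytopes. Cut these along all hyperplanes $p^i_a(\sigma)=p^j_a(\sigma)$. This gives finitely many closed polytopes, which we call cells.

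Fix a cell, and let $W$ be its vertex set. For $e=(a,i,j,\sigma)$, put $a(e)=a$ and
$$u_e=|p^i_a(\sigma)-p^j_a(\sigma)|,\qquad s_e=p^i_a(\sigma)+p^j_a(\sigma).$$
The functions $\Delta^a_a$, $u_e$ and $s_e$ are nonnegative and affine on the cell. Let $G_a$, $U_e$ and $S_e$ be the sets of vertices at which they are positive. Note that $U_e\subseteq S_e$.

Discard every $e$ with $U_e=\emptyset$. If some $G_a$ is empty, then $f_t$ vanishes on the cell, and we discard the cell. At least one cell remains because $M>0$. It suffices to prove the claims for the supremum of $f_t$ over each remaining cell.

**Step 2: Passing to exponents.** Fix $t>1$; the case $t=1$ follows by continuity. For $x\in[0,\infty)^W$ with $\min_wx_w=0$, let $z(x)$ be the convex combination of the vertices with weights proportional to $t^{-x_w}$. These points are dense in the cell.

Write $x(A)=\min_{w\in A}x_w$. The normalizing constant of the weights lies in $[1,|W|]$. Thus at $z(x)$,
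$$\Delta^a_a\asymp t^{-x(G_a)},\qquad u_e\asymp t^{-x(U_e)},\qquad s_e\asymp t^{-x(S_e)},$$
uniformly in $t$ and $x$. The term of $H^2$ indexed by $e$ lies between $u_e^2/(2s_e)$ and $u_e^2/s_e$. Hence $h_a\asymp\max_{e:\,a(e)=a}u_e^2/s_e$, where an empty maximum is zero. It follows that $f_t(z(x))\asymp t^{\varphi(x)}$, where
$$\varphi(x)=\min\Big\{1-\max_ax(G_a),\ \ \min_e\big[2x(U_e)-x(G_{a(e)})-x(S_e)\big]\Big\}.$$
Neither $\varphi$ nor its domain depends on $t$. So the supremum of $f_t$ over the cell is $\asymp t^\alpha$, with $\alpha=\sup\varphi\ge\varphi(0)\ge0$.

**Step 3: A least solution.** Let $\mathcal Y$ be the set of $y\in[0,\infty)^W$ such that
$$2y_w\ge1+y(G_{a(e)})+y(S_e)\qquad\text{for all }e\text{ and all }w\in U_e.\tag{1}$$
If $\varphi(x)>0$, then $y=x/\varphi(x)$ belongs to $\mathcal Y$ and satisfies
$$1+\max_ay(G_a)\le1/\varphi(x).\tag{2}$$
In particular, $\alpha=0$ if $\mathcal Y$ is empty.

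Otherwise, let $y^\star$ be the coordinatewise infimum of $\mathcal Y$. The right side of (1) is nondecreasing in $y$, so $y^\star\in\mathcal Y$. Subtracting a constant from all coordinates preserves (1), so $\min_wy^\star_w=0$.

Put $\rho=\max_ay^\star(G_a)$. By (2), $\alpha\le1/(1+\rho)$. The point $x=y^\star/(1+\rho)$ has $\varphi(x)\ge1/(1+\rho)$. Hence $\alpha=1/(1+\rho)$.

**Step 4: The fused set.** Let $V=\{y^\star_w:w\in W\}\cap[0,\rho]$, so that $\max V=\rho$. Suppose $0<y^\star_w\le\rho$. Some inequality (1) with $w$ on the left is tight, since otherwise we could decrease $y^\star_w$ and stay in $\mathcal Y$. For that $e$,
$$y^\star_w=\frac{1+y^\star(G_{a(e)})+y^\star(S_e)}2 .$$
Here $y^\star(G_{a(e)})\le\rho$ by the definition of $\rho$. Also $y^\star(S_e)\le y^\star_w\le\rho$, because $w\in U_e\subseteq S_e$. Both numbers belong to $V$, so $V$ is fused and $\alpha\in\mathcal E$.

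Finally, suppose the positive probabilities are bounded away from zero. By continuity, each remaining $s_e$ is then positive on the whole cell. So $S_e=W$ and $y^\star(S_e)=0$. If $\rho>0$, the last display with $y^\star_w=\rho$ gives $\rho\le(1+\rho)/2$. Hence $\rho\le1$ and $\alpha\ge1/2$. ∎

A similar passage from quadratic inequalities to systems like (1) appears in tropical semidefinite programming (Allamigeon et al., 2018). The function $\varphi$ is piecewise linear, so $\alpha$ can be found from the cells by solving finitely many linear programs.

**Proposition 1 (Shape of $\mathcal E$).** All elements of $\mathcal E$ are rational. Moreover:

(a) $\mathcal E\cap\left[\frac8{17},1\right]=\left\{\frac8{17},\frac12\right\}\cup\left\{\frac{2^m}{2^{m+1}-1}:m=0,1,2,\dots\right\}$.

(b) $\mathcal E$ contains every rational in $[0,\frac25]$.

(c) $\mathcal E$ is nowhere dense in $(\frac25,1]$.

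The proof is in Appendix B.

## 4. Confidence based Algorithm for Partial Monitoring

### 4.1 Algorithm: LPR

Our algorithm is called Least Plausible Regret (LPR). For each arm, it computes the largest regret that the arm may have caused so far, over the instances consistent with the data. It then selects the arm for which this amount is smallest.

> **Algorithm LPR.** For $t=1,2,\dots$:
>
> 1. Let $N_a=N_a(t-1)$, let $\hat p_a$ be the empirical law of the signals of arm $a$, and let $\beta_t=\log(Kt^{d+3})$.
> 2. Form $\mathcal C_t=\{(p,\Delta)\in\mathcal P:\ N_aH^2(\hat p_a,p_a)\le\beta_t\text{ for all }a\text{ with }N_a>0\}$.
> 3. Let $\bar\Delta_a$ be the supremum of $\Delta_a$ over $\mathcal C_t$, or $0$ if $\mathcal C_t$ is empty.
> 4. Select $I_t\in\arg\min_aN_a\bar\Delta_a$ and observe its signal.

LPR needs neither the horizon nor the exponent of the class.

### 4.2 Analysis

**Lemma 3.** For every class $\mathcal P$ and every $\theta\in\mathcal P$, LPR satisfies
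$$\mathfrak R_T(\theta)\le5K\beta_T\,M(T/\beta_T)+K+2.$$

*Proof.* Call round $t$ *good* if $\theta\in\mathcal C_t$. By Facts 1 and 2 and a union bound over arms and sample sizes, round $t$ fails to be good with probability at most $Kt^{d+1}e^{-\beta_t}=t^{-2}$. These rounds contribute at most $2$ to the regret.

Consider a good round $t\le T$ and any tuple $z\in\mathcal C_t^K$. The triangle inequality for $H$ gives $N_ah_a\le4\beta_T$. Since $N_a\le T$, we get $N_a(\beta_T/T+h_a)\le5\beta_T$ for every $a$. Therefore
$$\min_aN_a\Delta^a_a\le5\beta_Tf_{T/\beta_T}(z)\le B,\qquad\text{where }B=5\beta_TM(T/\beta_T).$$
The members of the tuple can be chosen separately, so $\min_aN_a\bar\Delta_a\le B$.

Thus an arm $a$ selected in a good round satisfies $N_a\Delta_a\le B$ for the true gap $\Delta_a$. Its selections in good rounds cost at most $B+1$ in total. Summing over the arms completes the proof. ∎

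**Theorem 1 (Classification).** For every non-trivial polyhedral class there is $\alpha\in\mathcal E$ such that, for all $T\ge2$,
$$T^\alpha\ \lesssim\ \mathfrak R^\star_T\ \lesssim\ T^\alpha(\log T)^{1-\alpha}.\tag{3}$$
LPR attains the upper bound. If the positive signal probabilities are bounded away from zero, then $\alpha$ is $0$, $\frac12$, or $\frac{2^m}{2^{m+1}-1}$ for some $m\ge0$.

*Proof.* Take $\alpha$ from Lemma 2. Lemma 1 gives the lower bound. Lemma 3 gives the upper bound once $T\ge\beta_T$, and the constant absorbs the finitely many smaller horizons. The last statement follows from Lemma 2 and Proposition 1(a). ∎

We call $\alpha$ the *exponent* of the class. The restriction to $\mathcal E$ comes from the linearity of the constraints. To show this, call a class *semialgebraic* if it is as in Definition 1, but with polynomial inequalities.

**Theorem 2 (Semialgebraic classes).** Every non-trivial semialgebraic class satisfies (3) with a rational $\alpha\in[0,1]$. Every such rational occurs.

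The proof is in Appendix B.

**Remark 1 (Selection without a cascade).** Let each arm be a subset of the tests, together with a cost and a rule for combining their outputs. This is a finite partial monitoring game. Under any polyhedral or semialgebraic assumption on the outcome distribution, LPR therefore has the optimal exponent. This answers the question of Verma et al. (2020) as far as the dependence on $T$ is concerned. The constants may be exponential in the number of tests.

## 5. Problem Instances

We now construct a class for every exponent in $\mathcal E$. We first recover the known upper bounds for SD and WD.

**Lemma 4.** On $\mathcal P_{\rm SD}$ we have $M(t)\lesssim t^{1/2}$. On $\mathcal P_{\rm WD}$ we have $M(t)\lesssim t^{2/3}$.

*Proof.* Fix a tuple. Under SD, let $j$ be the largest value of $i^\star$ among its members, attained at $\theta'$. Let $i=i^\star(\theta^j)\le j$. Optimality of $j$ at $\theta'$ and Fact 1 give
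$$\Delta^j_j=C_j-C_i-\delta_{ij}(\theta^j)\le\delta_{ij}(\theta')-\delta_{ij}(\theta^j)\le\sqrt{h_j}.$$
Hence $f_t\le\sqrt{h_j}/(1/t+h_j)\le\sqrt t/2$.

Under WD, let $i$ be the smallest value of $i^\star$ among the members, attained at $\theta'$. Let $j=i^\star(\theta^i)\ge i$. Then WD at $\theta'$ gives
$$\Delta^i_i\le\delta_{ij}(\theta^i)-(C_j-C_i)\le\delta_{ij}(\theta^i)-\delta_{ij}(\theta')\le\sqrt{h_K}.$$
Using arms $i$ and $K$, we get $f_t\lesssim\min\{t\sqrt{h_K},1/h_K\}\le t^{2/3}$. ∎

**Theorem 3 (Realization).** The exponents of polyhedral classes are exactly the elements of $\mathcal E$. As the number of tests and their costs vary, the exponents of polyhedral subclasses of $\mathcal P_{\rm WD}$ are exactly the elements of $\mathcal E\setminus\{1\}$.

*Proof.* Theorem 1 and Lemma 4 exclude all other values. The exponent $1$ arises from two arms with constant signals and the gap vectors $(0,1)$ and $(1,0)$.

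Now let $V$ be fused with $\rho=\max V>0$, and put $\alpha=1/(1+\rho)$. List its nonzero elements as
$$v_j=\frac{1+g_j+s_j}2,\qquad j=1,\dots,n,$$
with $g_j,s_j\in V$, $s_j\le g_j$ and $g_1\ge\dots\ge g_n$. Then $s_j<v_j$.

**Parameters.** An instance is indexed by a sign $\varepsilon\in\{-1,+1\}$ and a nonincreasing function $\lambda:V\to(0,1]$ with $\lambda_0=1$. Thus $\lambda_{v_j}\le\lambda_{s_j}$ and $\lambda_\rho\le\lambda_{g_1}\le\dots\le\lambda_{g_n}$. Put $\varepsilon_1=\varepsilon$, and $\varepsilon_j=-1$ for $j\ge2$.

**Tests.** Choose $D=2^k\ge24n$. The cascade consists of $k$ *index tests* followed by tests $A_0,A_1,\dots,A_n$. The index tests and $A_0$ are free. Each of $A_1,\dots,A_n$ costs $c=3/(4D)$.

The index tests output the bits of a uniform variable $J$ on $D$ values. Name $3n$ of these values $(j,+)$, $(j,-)$ and $(j,0)$, for $j\in[n]$. Given $J=(j,\sigma)$, an *alarm of type $j$* occurs with probability $r_{j,\sigma}$, where
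$$r_{j,\pm}=\frac{2\lambda_{s_j}\pm\varepsilon\lambda_{v_j}}{16},\qquad r_{j,0}=\frac34-\frac{\lambda_{s_j}}4+\frac{\varepsilon_j\lambda_\rho}8 .$$
Note that $r_{j,\pm}\in[\lambda_{s_j}/16,\,3\lambda_{s_j}/16]$ and $r_{j,0}\in[3/8,7/8]$. The other values of $J$ raise no alarm. On an alarm of type $j$, the tests $A_j,\dots,A_n$ output $1$. All other outputs of $A_0,\dots,A_n$ are $0$.

The label is $0$ if there is no alarm. It is $1$ if there is an alarm, with one exception. When $\varepsilon_j=-1$, the event "alarm and $Y=0$" has probability $\lambda_{g_j}/8$ given $J=(j,0)$.

For each sign, the outcome distribution is affine in $\lambda$. So these instances form a polyhedral class $\mathcal P_V$.

**Gaps and weak dominance.** We have $\mathbb P\{Y=1\}\le3n/D\le1/8$. Hence $A_0$ has loss at most $1/8$, and each index test has gap at least $1/4$.

The tests $A_{j-1}$ and $A_j$ disagree exactly on alarms of type $j$. These have probability $c+\varepsilon_j\lambda_\rho/(8D)$. The total losses $L_j$ of the arms $A_j$ therefore satisfy
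$$L_j-L_{j-1}=-\frac{\varepsilon_j\lambda_\rho}{8D}+\mathbf 1\{\varepsilon_j=-1\}\frac{\lambda_{g_j}}{4D}.$$
The unique optimal arm is $A_0$ if $\varepsilon=-1$ and $A_1$ if $\varepsilon=+1$. Each test after the optimal one adds $c$ to the cost and less than $c$ to the probability of disagreeing with the optimal test. So WD holds. For $j\ge1$ we also obtain
$$\Delta_{A_0}=\mathbf 1\{\varepsilon=+1\}\frac{\lambda_\rho}{8D},\qquad\Delta_{A_j}\lesssim\lambda_{g_j},\qquad\Delta_{A_j}\gtrsim\lambda_{g_j}\ \text{ if }\varepsilon=-1.\tag{4}$$

**Lower bound on $M$.** For $r\ge1$, let $\theta^+$ and $\theta^-$ be the instances of the two signs with $\lambda_v=r^{-v}$. The index tests and $A_0$ have the same signal laws in both. Arm $A_j$ reveals $J$ and the alarms of type at most $j$. By Fact 1,
$$\mathrm{KL}(p^+_{A_j}\,\|\,p^-_{A_j})\lesssim\lambda_\rho^2+\sum_{l\le j}\frac{\lambda_{v_l}^2}{\lambda_{s_l}}=r^{-2\rho}+\sum_{l\le j}r^{-1-g_l}\lesssim r^{-1-g_j}.\tag{5}$$
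The last step uses $g_l\ge g_j$ and $2\rho\ge2v_j\ge1+g_j$.

Take $r=t^\alpha$, so that $1/t=r^{-1-\rho}\le r^{-1-g_j}$. Attach $\theta^+$ to $A_0$ and $\theta^-$ to every other arm. By (4), (5) and $H^2\le\mathrm{KL}$, every ratio in the definition of $f_t$ is $\gtrsim r$. Hence $M(t)\gtrsim t^\alpha$.

**Upper bound on $M$.** Take any tuple with $f_t=R>0$. Let $\Lambda_v$ be the largest value of $\lambda_v$ among its members. The member attached to $A_0$ must have sign $+1$, and the member attached to $A_1$ must have sign $-1$. So both signs are present. By (4), $R\le t\Lambda_\rho$.

Fix $j$. Compare a member with $\lambda_{v_j}=\Lambda_{v_j}$ to a member of the opposite sign. Since $r_{j,+}-r_{j,-}=\varepsilon\lambda_{v_j}/8$, one of $r_{j,+}$ and $r_{j,-}$ differs between them by at least $\Lambda_{v_j}/16$. Both its values are at most $3\Lambda_{s_j}/16$. Hence $h_{A_j}\gtrsim\Lambda_{v_j}^2/\Lambda_{s_j}$. Together with (4), this gives a constant $\kappa>0$ such that
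$$\kappa R\,\Lambda_{v_j}^2\le\Lambda_{g_j}\Lambda_{s_j}\qquad\text{for all }j.$$
Put $\psi(v)=\log\Lambda_v+v\log(\kappa R)$. Then $\psi(0)=0$ and $2\psi(v_j)\le\psi(g_j)+\psi(s_j)$. Fact 3 gives $\psi(\rho)\le0$. Thus $R\le t(\kappa R)^{-\rho}$, that is, $R\lesssim t^\alpha$. So $\mathcal P_V$ has exponent $\alpha$.

Finally, consider the class $\{\theta^+,\theta^-\}$ for one fixed $r$. A tuple with $f_t>0$ contains both instances, so $h_{A_n}$ is a positive constant and $M$ is bounded. This class has exponent $0$. ∎

**Corollary 1.** For every $m\ge1$ there are a cascade and a polyhedral class $\mathcal P$ with $\mathcal P_{\rm SD}\subsetneq\mathcal P\subseteq\mathcal P_{\rm WD}$ whose exponent is $2^m/(2^{m+1}-1)$.

*Proof.* Take $V=\{1-2^{-i}:0\le i\le m\}$ and $\mathcal P=\mathcal P_V\cup\mathcal P_{\rm SD}$. The first three tests output $(0,1,0)$ with probability $1/8$ in $\mathcal P_V$ and with probability $0$ under SD. A tuple that meets both parts therefore has $h_K\ge1/8$ and $f_t\lesssim1$. The other tuples are covered by Lemma 4 and the proof of Theorem 3. ∎

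**Proposition 2.** For every $\alpha\in\mathcal E\cap(0,1)$, some polyhedral class has $\mathfrak R^\star_T\asymp T^\alpha(\log T)^{1-\alpha}$.

The proof is in Appendix B.

**Discussion on optimality.** By Corollary 1, a learnable class that strictly contains $\mathcal P_{\rm SD}$ need not be hard. So the four-way classification cannot justify the rate $T^{2/3}$ under WD. That rate is nevertheless correct for the cascade constructed with $m=1$, by Corollary 1 and Lemma 4.

Neither side of (3) can be improved in general. Proposition 2 attains the upper side. Classical easy and hard games attain the lower side (Lattimore and Szepesvári, 2019).

## 6. Conclusion

We determined all minimax exponents of finite stochastic partial monitoring under polyhedral assumptions. They are described by fused sets, and all but the exponent $1$ appear in USS under WD. One algorithm attains them for every feedback structure.

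Two questions remain open. For a given class, our bounds leave a factor $(\log T)^{1-\alpha}$ undetermined. We also do not know when the optimal rate for subset selection can be attained in time polynomial in the number of tests.

## References

- X. Allamigeon, S. Gaubert and M. Skomra. Solving generic nonarchimedean semidefinite programs using stochastic game algorithms. *Journal of Symbolic Computation*, 2018.
- G. Bartók, D. P. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
- D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.
- J. Erickson, G. Nivasch and J. Xu. Fusible numbers and Peano arithmetic. *LICS*, 2021.
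- D. J. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. J. Foster, N. Golowich and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.
- M. Hanawal, C. Szepesvári and V. Saligrama. Unsupervised sequential sensor acquisition. *AISTATS*, 2017.
- J. Kirschner, T. Lattimore and A. Krause. Linear partial monitoring for sequential decision making: algorithms, regret bounds and applications. *JMLR*, 2023.
- T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. *COLT*, 2022.
- T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026.
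- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.
- A. Verma, M. Hanawal, C. Szepesvári and V. Saligrama. Online algorithm for unsupervised sensor selection. *AISTATS*, 2019.
- A. Verma, M. Hanawal and N. Hemachandra. Thompson Sampling for unsupervised sequential selection. *ACML*, 2020.

---

# Supplementary Material

## Appendix A. Useful results

**Fact 1 (Standard divergence inequalities).** $H$ is a metric, and $\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}$. The quantity $H^2$ is subadditive over product measures. For Bernoulli laws, $\mathrm{KL}(r\|r')\le(r-r')^2/(r'(1-r'))$.

**Fact 2 (Cover and Thomas, 2006, Theorem 11.2.1).** Let $\hat p$ be the empirical law of $n$ independent samples from a law $p$ on at most $d$ symbols. Then $\mathbb P\{n\,\mathrm{KL}(\hat p\|p)>\beta\}\le(n+1)^de^{-\beta}$.

**Fact 3 (Maximum principle).** Let $V$ be fused. For each nonzero $v\in V$, fix a representation $v=(1+g_v+s_v)/2$ with $s_v\le g_v$. Then $0\in V$. If $\psi:V\to\mathbb R$ satisfies $\psi(0)=0$ and $2\psi(v)\le\psi(g_v)+\psi(s_v)$ for all $v\ne0$, then $\psi\le0$.

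*Proof.* We have $s_v\le v-1/2$, so the least element of $V$ is $0$. Let $v$ be the smallest maximizer of $\psi$. If $v\neq0$, the inequality makes $s_v<v$ a maximizer too, which is a contradiction. ∎

**Fact 4 (Change of measure).** Fix a policy and two instances $\theta,\theta'$ with signal laws $p,p'$. For every event $E$ determined by the first $T$ rounds,
$$\mathbb P_\theta(E)\log\frac1{\mathbb P_{\theta'}(E)}\le\log2+\sum_a\mathbb E_\theta[N_a(T)]\,\mathrm{KL}(p_a\|p'_a).$$
This is the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1) followed by data processing.

## Appendix B. Remaining proofs

### Proof of Proposition 1

Let $V$ be fused and $\rho=\max V$. Fix representations as in Fact 3.

**Rationality.** Consider the linear system $\psi(0)=0$ and $2\psi(v)=1+\psi(g_v)+\psi(s_v)$ for $v\ne0$. It has integer coefficients, and $\psi(v)=v$ solves it. Applying Fact 3 to the difference of two solutions and to its negative shows that the solution is unique. It is therefore rational.

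**(a)** Every nonzero element of $V$ is at least $1/2$. If $0<v<1$, then $s_v=0$, and so $1-g_v=2(1-v)$. Repeating this step doubles the distance from $1$ until we reach $0$. Hence
$$V\cap[0,1]\subseteq F:=\{1-2^{-m}:m\ge0\}\cup\{1\}.\tag{6}$$

Suppose $\rho>1$. Then $s_\rho\ne0$, since otherwise $\rho\le(1+\rho)/2$. By (6), both $g_\rho$ and $s_\rho$ lie in $\{1/2\}\cup[3/4,\infty)$. Their sum exceeds $1$, so it is at least $5/4$. Thus $\rho\ge9/8$.

Conversely, the sets $\{1-2^{-i}:0\le i\le m\}$, $\{0,1\}$ and $\{0,\frac12,\frac34,\frac98\}$ are fused. Applying $\rho\mapsto1/(1+\rho)$ gives (a).

**(b)** Let $\rho\ge3/2$ be rational. Choose an even positive integer $q$ with $q\rho\in\mathbb Z$, and put
$$V=\{0,\tfrac12\}\cup\big([1,\rho]\cap q^{-1}\mathbb Z\big).$$
The following table shows that $V$ is fused.

| $v$ | $g_v$ | $s_v$ |
|---|---|---|
| $1/2$ | $0$ | $0$ |
| $1\le v\le5/4$ | $2v-1$ | $0$ |
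| $5/4<v\le3/2$ | $2v-3/2$ | $1/2$ |
| $3/2<v\le\rho$ | $v-1/2$ | $v-1/2$ |

This gives every rational exponent in $(0,2/5]$.

**(c)** Fix $\rho_0\in(1,3/2)$. Let $X$ be the closure of the union of all fused sets with maximum at most $\rho_0$. It suffices to show that $X$ contains no interval.

Let $v\ne0$ belong to one of these fused sets. Then $s_v\le v-1/2<1$, so $s_v=1-2^{-m}$ for some $m$ by (6). If $g_v\le1$, then $v$ lies in the countable compact set
$$F'=\{0\}\cup\{(1+g+s)/2:g,s\in F\}.$$
Otherwise $v=\phi_m(g_v)$ with $g_v>1$, where $\phi_m(g)=1-2^{-m-1}+g/2$. In that case $3/2-2^{-m-1}<\rho_0$, so $m$ lies in a finite set $I$ depending only on $\rho_0$. Taking closures,
$$X\subseteq F'\cup\bigcup_{m\in I}\phi_m(X).\tag{7}$$

Call a number $b$ *thick* if $X\cap(b-\eta,b)$ is uncountable for every $\eta>0$. By (6), all thick numbers lie in $(1,\rho_0]$. By (7) and the finiteness of $I$, every thick $b$ equals $\phi_m(b')$ for some $m\in I$ and some thick $b'$. Since $b'>1$,
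$$0<3/2-b<2^{-m-1}.$$

Suppose this $b$ is a dyadic rational with reduced denominator $2^k$. The last display forces $k\ge m+2$. Then $b'=2b-2+2^{-m}$ is a thick dyadic rational with denominator at most $2^{k-1}$. By descent, no dyadic rational is thick. An interval inside $X$ would contain a thick dyadic rational, so $X$ contains no interval. ∎

### Proof of Theorem 2

We use two standard results (Bochnak et al., 1998). First, by the Tarski–Seidenberg theorem, a finite supremum of a semialgebraic function over a semialgebraic set is semialgebraic in the remaining variables. Second, a positive semialgebraic function of $t$ is asymptotic, as $t\to\infty$, to a positive multiple of a rational power of $t$.

The function $f_t(z)$ is semialgebraic in $(t,z)$. Hence $M(t)\asymp t^\alpha$ for a rational $\alpha$. Since $M$ is nondecreasing and $M(t)\le t$, we have $\alpha\in[0,1]$. Lemmas 1 and 3 give (3).

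The exponents $0$ and $1$ occur by Theorem 3. For the others, fix a rational $b>0$ and take two arms, of which arm 1 has a constant signal. In the instance $\theta_0$, arm 2 has a Bernoulli$(1/2)$ signal and $\Delta=(0,1)$. For $0<u\le1/4$, in the instance $\theta_u$, arm 2 has a Bernoulli$(1/2+u)$ signal and $\Delta=(u^b,0)$.

Only the tuples $(\theta_u,\theta_0)$ have $f_t>0$. Hence
$$M(t)\asymp\sup_u\min\{tu^b,u^{-2}\}\asymp t^{2/(2+b)}.$$
As $b$ varies, this gives every rational in $(0,1)$. ∎

### Proof of Proposition 2

Choose a fused set $V$ with $\alpha=1/(1+\rho)$, where $\rho=\max V$. Keep the parameters $(\varepsilon,\lambda)$ and the signals of $A_0,\dots,A_n$ from the proof of Theorem 3. Remove the index tests from the set of arms, and add an arm $A_*$ with a constant signal. Redefine the gaps as
$$\Delta_{A_0}=\lambda_\rho\mathbf 1\{\varepsilon=+1\},\qquad\Delta_{A_*}=\mathbf 1\{\varepsilon=-1\},\qquad\Delta_{A_j}=\lambda_{g_j}\quad(j\ge1).$$
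This class is polyhedral. The arms $A_0$ and $A_*$ force both signs into every tuple with $f_t>0$. The proof that $M(t)\lesssim t^\alpha$ is otherwise unchanged, so Lemma 3 gives the upper bound.

For the lower bound, put
$$r=(T/\log T)^\alpha,\qquad R=r\log T=T^\alpha(\log T)^{1-\alpha}.$$
Let $\theta^\pm$ be the instances with $\lambda_v=r^{-v}$, so that $\lambda_\rho=R/T$. Suppose a policy has $\mathfrak R_T(\theta^+)\le\eta R$, where $\eta\le1/4$ is a constant chosen below.

Under $\theta^+$, every arm other than $A_*$ has gap at least $R/T$. These arms are selected at most $\eta T$ times in expectation. By Markov's inequality, the event $E=\{N_{A_*}(T)\ge T/2\}$ has probability at least $1/2$ under $\theta^+$.

By (5), there is a constant $\kappa'$ such that the divergence of each arm is at most $\kappa'/r$ times its gap under $\theta^+$. The sum in Fact 4 is therefore at most $\kappa'\eta\log T$. It follows that $\mathbb P_{\theta^-}(E)\ge T^{-2\kappa'\eta}/4$, and so
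$$\mathfrak R_T(\theta^-)\ge T^{1-2\kappa'\eta}/8.$$
Choose $\eta$ so that $2\kappa'\eta<1-\alpha$. Every policy then has regret at least $\min\{\eta R,\ T^{1-2\kappa'\eta}/8\}\gtrsim R$ on one of the two instances. ∎
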